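# Muon's Rank-Free Rate Requires Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Under operator-norm smoothness, Muon finds a point whose gradient has nuclear norm at most $\epsilon$ in $O(LD/\epsilon^2)$ iterations, whatever the size of the weight matrix. Each iteration pays for this with Newton–Schulz matrix products. We prove that every optimizer with this rate must pay a comparable price. Suppose any randomized first-order method attains the rate on $n\times n$ matrices, even just for convex objectives, using $O(n^{2+\gamma})$ operations per iteration, where $\gamma>0$. Then two $n\times n$ Gaussian matrices can be multiplied to any fixed relative error in $O(n^{2+\gamma})$ operations. Nothing is assumed about the form of the method. More generally, a method whose iterations are polynomially cheaper than such a product must lose a power of the rank in its iteration count. The same hardness applies to any orthogonalization routine that captures a fixed fraction of the nuclear norm, however small. For the stronger operator-norm criterion of Kim and Oh (2026), we show that any fixed error below one yields exact products of arbitrary integer matrices with polynomially bounded entries.

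## 1 Introduction

Muon (Jordan et al., 2024) replaces the momentum of a weight matrix by an approximation of its polar factor, computed with Newton–Schulz steps. Kim and Oh (2026) showed that this keeps the convergence rate of the exact polar factor, up to a factor determined by the approximation error. With exact gradients, that rate is $O(LD/\epsilon^2)$ and does not involve the rank. Their bound for SGD with momentum is larger by a factor of the rank.

Their case for Newton–Schulz is computational: matrix products run faster than an SVD. Yet on an $n\times n$ layer, a Muon step still multiplies matrices, while a step of SGD or Adam takes $O(n^2)$ operations. Much recent work tries to narrow this gap, and there seems to be room to do so. The convergence proof needs only a bounded direction that captures a constant fraction of the gradient's nuclear norm. An optimizer might also avoid orthogonalization altogether and learn the geometry from extra gradients.

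**Research questions.**

- Can some optimizer combine the iteration count of Muon with the cost per iteration of SGD?
- Is crude orthogonalization fundamentally cheaper than matrix multiplication?
- What does it cost to meet the accuracy criterion of Kim and Oh?

An unconditional impossibility proof would show that matrices cannot be multiplied in nearly quadratic time, which is a major open problem. We therefore answer these questions by reductions.

Our contributions are the following.

- **Every rank-free optimizer multiplies matrices.** We convert any optimizer with Muon's rate into an algorithm that approximately multiplies Gaussian matrices, at a constant-factor overhead (Theorem 1). The optimizer is used as a black box.
- **Cheap iterations cost a power of the rank.** The reduction tolerates polynomial losses in the rate (Corollary 1). It also covers orthogonalization of arbitrarily poor constant quality (Corollary 2).
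- **Operator-norm accuracy gives exact products.** A routine with any fixed polar approximation error below one multiplies integer matrices exactly, in logarithmically many calls (Theorem 2).

## 2 Related work

**Inexact and cheaper orthogonalization.** Besides Kim and Oh (2026), Shulgin et al. (2025) and Qian and Richtárik (2026) analyze Muon with inexact directions. Amsel et al. (2025) and Du and Su (2026) design faster polynomial schemes. Ahn et al. (2025) use low-rank updates, and Huang (2026) asks how much orthogonalization training needs. These works concern particular schemes or sufficient conditions for convergence.

**Lower bounds in spectral geometry.** Zhang and Lin (2026) and Hübler et al. (2026) bound from below the number of stochastic gradients needed for nuclear-norm stationarity. Tao et al. (2026) separate Muon from SGD. These results count oracle calls and leave the computation between calls free.

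**Reductions from matrix multiplication.** Exact inversion is classically equivalent to multiplication (Strassen, 1969; Bunch and Hopcroft, 1974), and Theorem 2 uses a Schur complement in that tradition. The closest earlier work is by Musco et al. (2018). They reduce triangle detection to estimating the nuclear norm with inverse-polynomial accuracy. They also show that at constant accuracy its *value* can be estimated in subcubic time without fast matrix multiplication. Corollary 2 shows that a *direction* witnessing a constant fraction of that value already yields approximate products.

**Tools we borrow.** Our objective adapts the shifted maximum of Nemirovski and Yudin (1983), with a local smoothing in the spirit of Guzmán and Nemirovski (2015). Its random probes come from Freivalds (1979) and Hutchinson (1990). Nuclear-norm completion is due to Candès and Recht (2009), and sampling along an expander appears in Heiman et al. (2014) and Bhojanapalli and Jain (2014). We use the perceptron argument of Novikoff (1962). Our amplification lemma is a Gaussian analogue of self-correction for products over finite fields (Blum et al., 1993; Hirahara and Shimizu, 2025).

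**What is new here.** To our knowledge, this is the first hardness result for the computation needed to attain Muon's rate. It applies to all algorithms and at constant accuracy.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. If $M=U\Sigma V^\top$ is a thin SVD, then $\operatorname{Polar}(M)=UV^\top$. A *Gaussian matrix* has independent standard normal entries.

*Work* counts real arithmetic operations, square roots, comparisons, memory accesses and random draws. An optimizer is not charged for evaluating its objective. Our reduction is charged for everything, including those evaluations.

### 3.2 Problem setting

Let $\mathcal F_n(L,D)$ be the class of convex differentiable $f:\mathbb R^{n\times n}\to\mathbb R$ with $f(0)-\inf f\le D$ and
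$$\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_{\rm op}\qquad\text{for all }W,W'.$$
A query at $W$ returns $f(W)$ and $\nabla f(W)$. This is the setting of Kim and Oh restricted to square matrices, convex objectives and zero noise. The restrictions make a hardness result stronger.

**Definition 1 (Optimizers).** A randomized method has *rank factor* $K$ if, for all $L,D,\epsilon$ and $f\in\mathcal F_n(L,D)$, it makes at most $\lceil KLD/\epsilon^2\rceil$ queries and returns $\widehat W$ with $\mathbb E\|\nabla f(\widehat W)\|_*\le\epsilon$. A *$T$-query optimizer of size $n$* need only achieve this accuracy for $L=7$, $D=1$ and $\epsilon=1/4$, using at most $T$ queries.

A method with rank factor $K$ is thus a $\lceil112K\rceil$-query optimizer. We call it *rank-free* if $K$ does not depend on $n$.

### 3.3 Muon and Newton–Schulz orthogonalization

**Definition 2 (Alignment).** A randomized routine is *$\alpha$-aligned* if it maps every $G$ to a matrix $O$ with $\|O\|_{\rm op}\le1$ and $\mathbb E\langle G,O\rangle\ge\alpha\|G\|_*$.

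The following upper bound is standard. Appendix A gives a proof that needs no bound on the smallest singular value.

**Proposition 1.** An $\alpha$-aligned routine, called once per query, gives a method with rank factor $2/\alpha^2$. Starting from $X=G/\|G\|_F$ and taking $\lceil4\ln n\rceil$ Newton–Schulz steps $X\leftarrow\frac12(3I-XX^\top)X$ is a $\frac14$-aligned routine.

### 3.4 Approximate matrix multiplication

**Definition 3 (Multipliers).** A *$\delta$-multiplier of size $n$* is a randomized algorithm $\mathcal M$ such that, for independent $n\times n$ Gaussian matrices $A$ and $B$,
$$\mathbb E\|\mathcal M(A,B)-AB\|_F^2\le\delta^2\,\mathbb E\|AB\|_F^2=\delta^2n^3.$$
Let $\omega_\approx$ be the infimum of all $w\ge2$ for which $\frac12$-multipliers with work $O(n^w)$ exist.

By Lemma 3 below, every fixed $\delta\in(0,1)$ gives the same exponent. Clearly $\omega_\approx\le\omega$, the exponent of exact multiplication. We know of no bound on $\omega_\approx$ better than those on $\omega$. In particular, sampling $s$ columns (Drineas et al., 2006) costs $n^2s$ operations and has relative error of order $\sqrt{n/s}$ on these inputs, so it needs $s=\Omega(n)$.

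## 4 Main Results

### 4.1 From any optimizer to a multiplier

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\gamma,\delta\in(0,1)$ and $c,T\ge1$. Suppose that for every size $s\le2n$ we are given a $T$-query optimizer with total work at most $cs^{2+\gamma}$. Then there is a $\delta$-multiplier of size $n$ with work at most
$$(2T/\delta)^{C_0/\gamma}\;c\,n^{2+\gamma}.$$

**Corollary 1 (Work against rank dependence).** Suppose a method has rank factor $O(n^a)$ and uses $O(n^w)$ work per query, where $a>0$ and $w\ge2$. Then
$$\omega_\approx\le w+(C_0+2)\sqrt a.$$
In particular, rank factor $n^{o(1)}$ forces $w\ge\omega_\approx$.

**Corollary 2 (Crude orthogonalization).** An $\alpha$-aligned routine with work $O(n^{2+\gamma})$ yields $\delta$-multipliers with work $(2/(\alpha\delta))^{O(1/\gamma)}\cdot O(n^{2+\gamma})$.

**Table 1.** Rank factor and work per query.

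| Method | Rank factor | Work per query |
|---|---|---|
| Normalized gradient descent | $O(n)$ | $O(n^2)$ |
| Muon (Proposition 1) | $O(1)$ | $n^{\omega+o(1)}$ |
| Any method (Corollary 1) | $n^{o(1)}$ | exponent at least $\omega_\approx$ |
| Any method (Corollary 1) | $O(n^a)$ | exponent at least $\omega_\approx-O(\sqrt a)$ |

**Discussion of Theorem 1.** The best work exponent of a rank-free optimizer lies between $\omega_\approx$ and $\omega$, and Muon attains the upper end. A polynomial improvement on Muon would therefore multiply generic dense matrices to 1% accuracy polynomially faster than they can be multiplied exactly.

Unless $\omega_\approx=2$, every method with $n^{2+o(1)}$ work per query loses a power of the rank. This includes any combination of entrywise adaptivity, row and column normalization, fast transforms, and sketches of rank $n^{o(1)}$.

The result does not depend on measuring progress in the nuclear norm. Remark 1 in Appendix B gives the same conclusion for guarantees on function values.

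### 4.2 From operator-norm accuracy to exact products

Kim and Oh measure an orthogonalizer by $\varepsilon=\|O-\operatorname{Polar}(M)\|_{\rm op}$, and their rate carries the factor $\chi=1/(1-\varepsilon)$. Under this criterion the hardness holds for all inputs and at high accuracy.

**Theorem 2.** Let $\chi\ge1$ and $\zeta\in(0,1)$. Suppose a routine returns $O$ with $\|O-\operatorname{Polar}(M)\|_{\rm op}\le1-1/\chi$ for every $4n\times4n$ matrix $M$ of condition number at most $10^3\chi^3/\zeta$. Then for all $A,B\in\mathbb R^{n\times n}$ one can compute $C$ with
$$\|C-AB\|_{\rm op}\le\zeta\|A\|_F\|B\|_F,$$
using at most $\lceil4\chi\ln(1/\zeta)\rceil$ calls and $O(n^2)$ further work per call.

**Discussion of Theorem 2.** For integer matrices with polynomially bounded entries, take $\zeta=n^{-O(1)}$ and round. The exact product then costs $O(\chi\log n)$ calls. In the other direction, Theorem 2 of Kim and Oh shows that $O(\log n)$ Newton–Schulz steps achieve $\chi=2$ on all Frobenius-normalized matrices of polynomial condition number.

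### 4.3 Proof sketch for Theorem 1

The difficulty is that building a hard instance seems to require the product we want to compute. We get around this by recursion. We compute a small fraction of a low-rank product and let the optimizer fill in the rest.

First, given $A$, $B$ and a guess $C$ whose nuclear norm is too large, the optimizer finds a direction correlated with the unknown error $C-AB$. Its objective involves $AB$ only through random rank-one probes, so queries are cheap to answer. From now on, $J=T+1$.

**Lemma 1 (Separation).** Let $A\in\mathbb R^{n\times k}$, $B\in\mathbb R^{k\times n}$ and $C\in\mathbb R^{n\times n}$, with $J,k\le n$. Let $\theta>0$ satisfy $\theta\ge16J^2k\|A\|_{\rm op}\|B\|_{\rm op}$. There is a procedure $\mathrm{Separate}(A,B,C,\theta)$ that uses one run of a $T$-query optimizer and $O(J^2n^2)$ further work. It returns either nothing or a matrix $X$ with $\|X\|_F=1$, and:

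- (a) The probability that it returns an $X$ with $\langle C-AB,X\rangle<\theta/(8\sqrt n)$ is at most $32J^4n/k^2$.
- (b) If $\theta\le\|C\|_*\le2\theta$, it returns a matrix with probability at least $1/2$.

Next, we use these directions for matrix completion. Fix
$$\Lambda=144J^2,\qquad d=(288\Lambda)^2,\qquad m\ge d,\qquad k\ge m^6,\qquad n=mk,\tag{1}$$
and put $\theta_0=\Lambda nk$ and $\eta=\theta_0/(8\sqrt n)$. Let $\Gamma\subseteq[m]^2$ be the edge set of a $d$-regular bipartite expander (Fact 4). Split $A$ into $k\times k$ blocks $A_1,\dots,A_m$, and $B$ into $k\times k$ blocks $B_1,\dots,B_m$.

> **Algorithm 1:** $\mathrm{Complete}(A,B)$
>
> 1. For $(i,j)\in\Gamma$, compute $Q_{ij}\approx A_iB_j$ with a multiplier of size $k$.
> 2. Set $C_{ij}=Q_{ij}$ on $\Gamma$ and $C_{ij}=0$ elsewhere.
> 3. Repeat at most $m$ times:
>    - For each $\theta\in\{\theta_0,2\theta_0,\dots,m\theta_0\}$, make $m$ independent calls to $\mathrm{Separate}(A,B,C,\theta)$.
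>    - If none returns a matrix, go to step 4.
>    - Otherwise take the first returned $X$, zero its blocks in $\Gamma$ to get $X^\circ$, and set $C\leftarrow C-\frac\eta2X^\circ$.
> 4. Return $C$ if $\|C\|_F^2\le9n^2k$, and $0$ otherwise.

Each update moves $C$ toward the product. When the updates stop, $C$ has small nuclear norm and nearly agrees with $AB$ on $\Gamma$. Expansion then forces it to correlate with all of $AB$.

**Lemma 2 (Completion).** Assume (1), let $A$ and $B$ be independent Gaussian matrices, and use a $10^{-6}$-multiplier in step 1. Then the output satisfies $\|C\|_F^2\le9n^2k$ and $\mathbb E\langle C,AB\rangle\ge n^2k/16$.

Finally, constant correlation can be turned into small error, which closes the recursion.

**Lemma 3 (Amplification).** Suppose that, on independent $n\times n$ Gaussian matrices, a randomized algorithm $\mathcal R$ satisfies
$$\mathbb E\|\mathcal R(A,B)\|_F^2\le vn^3,\qquad \mathbb E\langle\mathcal R(A,B),AB\rangle\ge c_1n^3>0.$$
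Then $N$ calls and $O(Nn^2)$ further work give a $\delta$-multiplier with $\delta=2\sqrt{2v}\,c_1^{-1}N^{-1/4}+\sqrt8/n$.

A square product is a sum of $m$ products of the shape in Lemma 2. It therefore needs $Ndm^2$ products of size $n/m$, in place of the usual $m^3$. Since $N$ and $d$ do not depend on $m$, a large $m$ makes this count smaller than $m^{2+\gamma}$. The optimizer's work then dominates the recursion.

### 4.4 Proof sketch for Theorem 2

We place the residual $C-AB$ in the Schur complement of a matrix that can be written down without multiplying. One block of the polar factor of that matrix approximates the polar factor of the residual. A step along this block contracts a bound on the residual by the factor $1-1/(4\chi)$. Appendix F gives the details.

## 5 Conclusion

Any method that attains Muon's rank-free rate can be used to multiply matrices approximately, at a comparable cost. The need for matrix products thus comes from the rate itself, whichever orthogonalization routine is used.

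The result concerns worst-case objectives and exponents. Its constants are very large, and it does not limit constant-factor speedups or savings on structured gradients. We leave open whether $\omega_\approx=\omega$. We also leave open whether the cost can be amortized over runs whose length is polynomial in $n$, since our instances have constant $LD/\epsilon^2$.

## Appendix A: Basic facts

**Fact 1** (Davidson and Szarek, 2001). A $k\times k$ Gaussian matrix has operator norm above $3\sqrt k$ with probability at most $e^{-k/2}$.

**Fact 2.** For independent $k\times k$ Gaussian matrices, $\|AB\|_F^2$ has mean $k^3$ and variance at most $8k^4$.

Indeed, given $A$, its mean is $k\|A\|_F^2$ and its variance is $2k\|A^\top A\|_F^2$. The total variance is $2k^4+2k(2k^3+k^2)$.

**Fact 3.** For $g$ uniform on $\{\pm1\}^k$, the variable $g^\top Sg$ has mean $\operatorname{tr}S$ and variance $\sum_{i<j}(S_{ij}+S_{ji})^2\le2\|S\|_F^2$.

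**Fact 4** (Marcus et al., 2015; Cohen, 2016). For $m\ge d\ge3$, one can compute in time $m^{O(1)}$ a doubly stochastic $m\times m$ matrix $H$ with at most $d$ nonzero entries per row and
$$\|H-\mathbf1\mathbf1^\top/m\|_{\rm op}\le2/\sqrt d.$$
It is the normalized biadjacency matrix of a bipartite Ramanujan multigraph. We take $\Gamma$ to be its support.

**Fact 5** (O'Donnell, 2014, Chapter 11). A square-integrable function of a standard Gaussian vector $x$ has an orthogonal Hermite decomposition $F=\sum_\ell F_\ell$ by degree. For an independent copy $x'$ and $t\in[0,1]$,
$$\mathbb E\big[F(tx+\sqrt{1-t^2}\,x')\mid x\big]=\sum_\ell t^\ell F_\ell(x).$$

**Proof of Proposition 1.** Start at $W_0=0$ and take $W_{t+1}=W_t-sO_t$, where $O_t$ is the routine's output on $\nabla f(W_t)$. Smoothness gives
$$\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t)-s\alpha\,\mathbb E\|\nabla f(W_t)\|_*+Ls^2/2.$$
Sum over $t<T$ with $s=\sqrt{2D/(LT)}$. A uniformly random iterate then has expected gradient norm at most $\alpha^{-1}\sqrt{2LD/T}$.

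A Newton–Schulz step keeps the singular vectors and maps each singular value $x\in[0,1]$ to $x(3-x^2)/2\in[x,1]$. This is at least $11x/8$ when $x\le1/2$. Hence $\lceil4\ln n\rceil$ steps send every $x\ge1/(2n)$ into $[1/2,1]$. The singular values of $G$ below $\|G\|_F/(2n)$ sum to at most $\|G\|_*/2$. Therefore $\langle G,O\rangle\ge\|G\|_*/4$. For $G=0$, return $0$. ∎

## Appendix B: Proof of Lemma 1

We run the optimizer with a clock. If it exceeds its budget of work or queries, or attempts an undefined operation, it returns $0$. Its output is then defined for any sequence of answers. By adding dummy queries, we may assume it makes exactly $T$.

**The objective.** Put $P=AB$, $\Delta=1/(16J^3)$ and $\mu=\Delta/2$. Draw independent uniform $g_1,\dots,g_J\in\{\pm1\}^k$, and let $R_j=(Ag_j)(g_j^\top B)$. Then
$$\mathbb ER_j=P,\qquad \|R_j\|_*\le k\|A\|_{\rm op}\|B\|_{\rm op}\le\theta/(16J^2).$$
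For $z\in\mathbb R^J$, define
$$\operatorname{smax}(z)=\max_p\Big\{\langle p,z\rangle+\frac\mu2\big(1-\|p\|_2^2\big)\Big\},$$
where $p$ ranges over probability vectors. This function is convex and nondecreasing, and it lies between $\max_jz_j$ and $\max_jz_j+\mu/2$. Adding a constant to every coordinate adds the same constant to its value.

Its gradient is the maximizer $p(z)$, which is the Euclidean projection of $z/\mu$ onto the simplex. Thus $p$ is $1/\mu$-Lipschitz in $\ell_2$, and $p_j=(z_j-y)_+/\mu$ for some threshold $y$. Since every $p_i\le1$, we have $y\ge\max_iz_i-\mu$. Hence
$$z_j\le\max_iz_i-\mu\quad\Longrightarrow\quad p_j(z)=0.\tag{2}$$

Now define
$$\rho(W)=\sqrt{1+\|W\|_F^2/n},\qquad z_j(W)=\frac{\langle R_j,W\rangle}\theta-j\Delta\,\rho(W),$$
$$h(W)=\frac{\rho(W)}4-\frac{\langle C,W\rangle}\theta+\operatorname{smax}(z(W)),$$
$$f=\phi\circ h,\qquad \phi(u)=\int_{-\infty}^u\min\{1,(1+x)_+\}\,dx.$$

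**The procedure.** Run the optimizer on $f$ to get $\widehat W$. If $h(\widehat W)<0$, return $X=\widehat W/\|\widehat W\|_F$. Otherwise return nothing. The division is valid because $h(0)\ge\frac14-\Delta>0$. Each query costs $O(Jn^2)$ work, and $P$ is never formed.

**Part (b).** Assume $\theta\le\|C\|_*\le2\theta$. We show that $f\in\mathcal F_n(7,1)$ for every choice of the $g_j$.

The function $h$ is $\operatorname{smax}$ applied to the convex functions $(\frac14-j\Delta)\rho(W)-\langle C-R_j,W\rangle/\theta$. So $h$ is convex. Since $\phi$ is convex and nondecreasing, $f$ is convex too. Also $f\ge0$, and $h(0)\le\frac14$ gives $f(0)\le\frac34$.

In the Frobenius norm, $\nabla\rho$ is bounded by $n^{-1/2}$ and is $n^{-1}$-Lipschitz. Using $\|\cdot\|_*\le\sqrt n\|\cdot\|_F\le n\|\cdot\|_{\rm op}$, we get
$$\|\nabla\rho(W)\|_*\le1,\qquad\|\nabla\rho(W)-\nabla\rho(W')\|_*\le\|W-W'\|_{\rm op}.$$
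It follows that $\|\nabla z_j\|_*\le1/(8J^2)$. Moreover,
$$\nabla h=-\frac C\theta+\sum_jp_j\frac{R_j}\theta+\Big(\frac14-\Delta\sum_jjp_j\Big)\nabla\rho,\qquad\text{so}\qquad\frac12\le\|\nabla h\|_*\le\frac52.\tag{3}$$

Let $p$ and $p'$ be the weights at $W$ and $W'$. Then
$$\|p-p'\|_1\le\frac J\mu\|z(W)-z(W')\|_\infty\le4J^2\|W-W'\|_{\rm op},$$
and
$$\nabla h(W)-\nabla h(W')=\sum_j(p_j-p_j')\nabla z_j(W)+\Big(\frac14-\Delta\sum_jjp_j'\Big)\big(\nabla\rho(W)-\nabla\rho(W')\big).$$
The right side has nuclear norm at most $(\frac12+\frac14)\|W-W'\|_{\rm op}$. The function $\phi'$ is $1$-Lipschitz with values in $[0,1]$. So $f$ is smooth with constant $(5/2)^2+3/4=7$.

If $h(W)\ge0$, then $\phi'(h(W))=1$, and (3) gives $\|\nabla f(W)\|_*\ge\frac12$. The optimizer guarantees $\mathbb E\|\nabla f(\widehat W)\|_*\le\frac14$. By Markov's inequality, $h(\widehat W)<0$ with probability at least $\frac12$.

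**Part (a).** Here $C$ is arbitrary. Let $f_t$ be defined like $f$, with $p$ restricted to the first $t$ coordinates. Consider an auxiliary run, with the same internal randomness, in which query $t$ is answered using $f_t$. Call its queries $W_1,\dots,W_T$ and its output $W_J$. Then $W_t$ is independent of $g_t,\dots,g_J$.

Let $\xi_j(W)=\langle R_j-P,W\rangle/\theta$. We have $\langle R_j,W\rangle=g_j^\top A^\top WB^\top g_j$. By Fact 3, for fixed $W$ the variable $\xi_j(W)$ has mean zero and variance at most
$$\frac{2\|A\|_{\rm op}^2\|B\|_{\rm op}^2\|W\|_F^2}{\theta^2}\le\frac{2n\rho(W)^2}{(16J^2k)^2}.$$
By Chebyshev's inequality, $|\xi_j(W)|>\Delta\rho(W)/4$ has probability at most $32J^2n/k^2$. So with probability at least $1-32J^4n/k^2$,
$$|\xi_j(W_t)|\le\Delta\rho(W_t)/4\qquad\text{for all }1\le t\le j\le J.\tag{4}$$

Assume (4). For $j>t$,
$$z_j(W_t)-z_t(W_t)\le\tfrac12\Delta\rho(W_t)-\Delta\rho(W_t)\le-\mu.$$
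By (2), the maximizer $p$ at $W_t$ is supported on the first $t$ coordinates. Thus $f$ and $f_t$ have the same value and gradient at $W_t$. By induction the true run equals the auxiliary run, and $\widehat W=W_J$.

If $h(\widehat W)<0$, then $\operatorname{smax}(z)\ge z_J$ and (4) give
$$\frac{\langle C-P,\widehat W\rangle}\theta>\Big(\frac14-J\Delta\Big)\rho(\widehat W)+\xi_J(\widehat W)\ge\frac{\rho(\widehat W)}8\ge\frac{\|\widehat W\|_F}{8\sqrt n}.$$
This proves (a). ∎

**Remark 1 (Function values).** In part (b), the point $W=2\operatorname{Polar}(C)$ has $h(W)\le\sqrt5/4-2+1/8<-1$, so $f(W)=0$. Also $h\ge0$ implies $f\ge\frac12$. Lemma 1 and Theorem 1 therefore also hold for methods that guarantee $\mathbb Ef(\widehat W)-\min f\le\frac14$ for those $f\in\mathcal F_n(7,1)$ with a minimizer of operator norm at most $2$.

## Appendix C: Proof of Lemma 2

Let $P=AB$, with blocks $P_{ij}=A_iB_j$. Let $\widetilde P$ equal $Q_{ij}$ on $\Gamma$ and $P_{ij}$ elsewhere. Put $Z=n^2k=m^2k^3$, so that
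$$\mathbb E\|P\|_F^2=Z,\qquad \eta^2/4=\Lambda^2mk^3/256.$$

**The good event.** Consider the following conditions.

1. Every $A_i$ and $B_j$ has operator norm at most $3\sqrt k$. By Fact 1, this fails with probability at most $2me^{-k/2}$.
2. Every block satisfies $k^3/2\le\|P_{ij}\|_F^2\le2k^3$. By Fact 2, this fails with probability at most $32m^2/k^2$.
3. $\|\widetilde P-P\|_F\le\eta/2$. The expected square is at most $10^{-12}dmk^3$, so this fails with probability at most $256\cdot288^2\cdot10^{-12}<3\cdot10^{-5}$.
4. $\sum_{ij}mH_{ij}\|Q_{ij}-P_{ij}\|_F^2\le Z/8$, where the sum is over $\Gamma$. The weights $mH_{ij}$ sum to $m^2$, so this fails with probability at most $8\cdot10^{-12}$.

Under condition 1 we have $\|A\|_{\rm op}\|B\|_{\rm op}\le9n$. Hence Lemma 1 applies to every call, conditionally on all earlier randomness. We add two more conditions.

5. Every returned $X$ satisfies $\langle C-P,X\rangle\ge\eta$ for the current $C$. There are at most $m^3$ calls. Given condition 1, this fails with probability at most $32J^4m^4/k$.
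6. In every round with $\theta_0\le\|C\|_*\le m\theta_0$, some call returns a matrix. In such a round, one value of $\theta$ satisfies the hypothesis of Lemma 1(b). Given condition 1, this fails with probability at most $m2^{-m}$.

By (1), the bounds for conditions 1, 2, 5 and 6 are each at most $1/m<10^{-9}$. So all six conditions hold except with probability at most $10^{-4}$. Assume that they hold.

**The loop ends at small nuclear norm.** The matrix $C-\widetilde P$ always vanishes on $\Gamma$. By conditions 3 and 5,
$$\langle C-\widetilde P,X^\circ\rangle=\langle C-\widetilde P,X\rangle\ge\eta/2.$$
Since $\|X^\circ\|_F\le1$, each update decreases $\|C-\widetilde P\|_F^2$ by at least $\eta^2/4$. Initially this quantity is at most $\|P\|_F^2\le2Z$. So there are at most $512m/\Lambda^2<m$ updates, and the loop ends with a round in which nothing is returned.

At all times,
$$\|C\|_F\le\|C-\widetilde P\|_F+\|\widetilde P-P\|_F+\|P\|_F\le2\sqrt{2Z}+\eta/2\le3\sqrt Z,$$
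where the last step uses $m\ge d$. Thus step 4 keeps $C$. Also $\|C\|_*\le3\sqrt{nZ}=3\sqrt m\,nk\le m\theta_0$. By condition 6, the final matrix has $\|C\|_*<\theta_0$.

**Expansion gives correlation.** Define a block matrix $Y$ by $Y_{ij}=mH_{ij}P_{ij}$. Then
$$Y-P=\operatorname{diag}(A_1,\dots,A_m)\,\big((mH-\mathbf1\mathbf1^\top)\otimes I_k\big)\,\operatorname{diag}(B_1,\dots,B_m).$$
Fact 4 and condition 1 give $\|Y-P\|_{\rm op}\le18n/\sqrt d=n/(16\Lambda)$.

The matrix $Y$ is supported on $\Gamma$, where $C_{ij}=Q_{ij}$. By conditions 2 and 4,
$$\langle C,Y\rangle=\sum_\Gamma mH_{ij}\langle Q_{ij},P_{ij}\rangle\ge\frac12\sum_\Gamma mH_{ij}\big(\|P_{ij}\|_F^2-\|Q_{ij}-P_{ij}\|_F^2\big)\ge\frac{3Z}{16}.$$
Consequently,
$$\langle C,P\rangle\ge\langle C,Y\rangle-\|C\|_*\|Y-P\|_{\rm op}\ge\frac{3Z}{16}-\frac Z{16}=\frac Z8.$$

**Taking expectations.** The output always has $\|C\|_F\le3\sqrt Z$. By Cauchy–Schwarz, the bad event contributes at least $-3Z\sqrt{10^{-4}}$ to the expectation. Hence
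$$\mathbb E\langle C,P\rangle\ge(1-10^{-4})Z/8-0.03Z\ge Z/16.\qquad∎$$

## Appendix D: Proof of Lemma 3

**Symmetrization.** Draw independent uniform signed permutation matrices $U,\Pi,V$, and let
$$\mathcal R'(A,B)=U^\top\mathcal R(UA\Pi,\Pi^\top BV)V^\top.$$
This costs $O(n^2)$ extra work and preserves both expectations in the hypothesis. Let $F(A,B)$ be the mean of $\mathcal R'(A,B)$ given $A$ and $B$. Then $\mathbb E\|F\|_F^2\le vn^3$, and for all signed permutations,
$$F(UA\Pi,\Pi^\top BV)=UF(A,B)V.$$

The entry $F_{ij}$ is therefore odd in row $i$ of $A$, odd in column $j$ of $B$, and even in the pair $(A,B)$. So its Hermite expansion has only degrees $2,4,6,\dots$, and its degree-two part is a combination of the monomials $A_{il}B_{l'j}$.

Sign changes in $\Pi$ remove the terms with $l\ne l'$. Permutations make all remaining coefficients equal. The degree-two part of $F$ is thus $\bar c\,AB$ for a scalar $\bar c$. By orthogonality, $\bar c\,n^3=\mathbb E\langle F,AB\rangle\ge c_1n^3$.

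**Damping the higher degrees.** Let $t=N^{-1/8}$, and draw fresh Gaussian matrices $A_r,B_r$. Using independent runs of $\mathcal R'$, form
$$S=\frac1{Nt^2}\sum_{r=1}^N\mathcal R'\big(tA+\sqrt{1-t^2}A_r,\ tB+\sqrt{1-t^2}B_r\big).$$
By Fact 5,
$$\mathbb E[S\mid A,B]=\bar c\,AB+\sum_{\ell\ge4}t^{\ell-2}F_\ell.$$
The $N$ summands are conditionally independent, and each has second moment at most $vn^3$. Therefore
$$\mathbb E\|S-\bar c\,AB\|_F^2\le vn^3\Big(t^4+\frac1{Nt^4}\Big)=\frac{2vn^3}{\sqrt N}.$$

**Removing the unknown scale.** Return $\widehat S=n^{3/2}S/\|S\|_F$, or $0$ if $S=0$. The triangle inequality gives
$$\|\widehat S-AB\|_F\le2\|S/\bar c-AB\|_F+\big|\|AB\|_F-n^{3/2}\big|.$$
By Fact 2, the last term has second moment at most $8n^4/n^3=8n$. Minkowski's inequality finishes the proof. ∎

## Appendix E: Proofs of Theorem 1 and its corollaries

**Parameters.** Take $J$, $\Lambda$ and $d$ as in (1), and let
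$$\delta'=\min\{\delta/3,10^{-6}\},\qquad N=\lceil(272/\delta')^4\rceil,\qquad m=\lceil(2Nd)^{1/\gamma}\rceil.$$
Then $m\ge Nd$ and $m\le(2T/\delta)^{O(1/\gamma)}$. Compute $H$ once, in time $m^{O(1)}$.

**One level of recursion.** Suppose we have a $\delta'$-multiplier of size $k\ge m^6$, and let $s=mk\le2n$. Given $s\times s$ Gaussian matrices $A$ and $B$, split the inner index to write
$$AB=\sum_{l=1}^mA^{(l)}B^{(l)},\qquad A^{(l)}\in\mathbb R^{s\times k},\quad B^{(l)}\in\mathbb R^{k\times s}.$$
With independent uniform signs $e_l$, define
$$\mathcal R(A,B)=\sum_{l=1}^me_l\,\mathrm{Complete}\big(e_lA^{(l)},B^{(l)}\big).$$

The pair $(e_lA^{(l)},B^{(l)})$ is Gaussian and independent of $e_l$. So each summand has mean zero. Different indices $l$ use independent inputs and randomness, so all cross terms vanish. Lemma 2 gives
$$\mathbb E\|\mathcal R\|_F^2\le9s^3,\qquad\mathbb E\langle\mathcal R,AB\rangle\ge s^3/16.$$
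Lemma 3 then gives a multiplier of size $s$ with error at most $136N^{-1/4}+\sqrt8/s\le\delta'$.

**Work.** Let $\mathcal W(s)$ be the work at size $s$. The construction calls Algorithm 1 exactly $Nm$ times. Each call uses at most $dm$ smaller products and $m^3$ optimizer runs. Hence
$$\mathcal W(s)\le Ndm^2\,\mathcal W(k)+O(Nm^4J^2c\,s^{2+\gamma}).$$
Put $u(s)=\mathcal W(s)/s^{2+\gamma}$. Since $m^\gamma\ge2Nd$ and $NJ^2\le m$,
$$u(mk)\le u(k)/2+O(cm^5).$$
At a base size $k_0\in[m^6,m^7]$, multiply by the schoolbook method, so that $u(k_0)=O(m^7)$. Then $u(m^ik_0)=O(cm^7)$ at every level.

**General $n$.** If $n\le m^7$, multiply directly. Otherwise choose $i$ with $m^6\le n/m^i<m^7$. Set $k_0=\lceil n/m^i\rceil$ and $n'=m^ik_0\le(1+m^{-6})n$.

Pad $A$ and $B$ to size $n'$ with fresh Gaussian entries, multiply, and return the leading $n\times n$ block. The added inner indices contribute a matrix of expected squared norm $n^2(n'-n)$. The root mean squared error is therefore at most
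$$\delta'(n')^{3/2}+m^{-3}n^{3/2}\le\delta n^{3/2}.$$
The total work is $m^{O(1)}c\,n^{2+\gamma}$, which proves Theorem 1. ∎

**Proof of Corollary 1.** Let $\gamma=w-2+\sqrt a$. If $\gamma\ge1$, the claim follows from $\omega_\approx\le3$. Otherwise apply Theorem 1 with $\delta=\frac12$, $T=O(n^a)$ and $c=O(n^a)$. Since $\sqrt a\le\gamma<1$,
$$\omega_\approx\le2+\gamma+a+C_0a/\gamma\le w+(C_0+2)\sqrt a.$$
For rank factor $n^{o(1)}$, let $a\downarrow0$. ∎

**Proof of Corollary 2.** Proposition 1 gives a $T$-query optimizer with $T=\lceil224/\alpha^2\rceil$ and work $O(Ts^{2+\gamma})$ at size $s$. Apply Theorem 1. ∎

## Appendix F: Proof of Theorem 2

**A perturbation bound.** We use a simple form of a bound due to Li (1997). For invertible $M_0$,
$$\|\operatorname{Polar}(e^XM_0e^Y)-\operatorname{Polar}(M_0)\|_F\le2(\|X\|_F+\|Y\|_F).\tag{5}$$
To prove it, let $M(u)=e^{uX}M_0e^{uY}$, with SVD $U\Sigma V^\top$ at a given $u$. The derivative of its polar factor is $U\Omega V^\top$, where
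$$\Omega_{ij}=\frac{E_{ij}-E_{ji}}{\sigma_i+\sigma_j},\qquad E=U^\top M'(u)V=(U^\top XU)\Sigma+\Sigma(V^\top YV).$$
We have $|E_{ij}|/(\sigma_i+\sigma_j)\le|(U^\top XU)_{ij}|+|(V^\top YV)_{ij}|$. So $\|\Omega\|_F\le2(\|X\|_F+\|Y\|_F)$, and integrating over $u\in[0,1]$ gives (5).

**The query.** We may assume $\|A\|_F=\|B\|_F=1$. Suppose we have $C$ such that $S=C-AB$ satisfies $\|S\|_{\rm op}\le s$, for a known $s\in(\zeta,1]$. Initially $C=0$ and $s=1$. Put $t=1/(24\chi)$ and $\nu=s/\sqrt{2\chi}$, and define
$$\widetilde A=\begin{pmatrix}A&0\\0&-B^\top\end{pmatrix},\qquad\widetilde B=\begin{pmatrix}0&B\\A^\top&0\end{pmatrix},\qquad\widetilde C=\begin{pmatrix}\nu I&C\\-C^\top&\nu I\end{pmatrix}.$$
Then
$$\widetilde S:=\widetilde C-\widetilde A\widetilde B=\begin{pmatrix}\nu I&S\\-S^\top&\nu I\end{pmatrix},\qquad\widetilde S^\top\widetilde S=\nu^2I+\operatorname{diag}(SS^\top,S^\top S).$$
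So the singular values of $\widetilde S$ lie in $[\nu,2]$. The upper right block of $\operatorname{Polar}(\widetilde S)$ is $\Psi=S(\nu^2I+S^\top S)^{-1/2}$.

Call the routine on
$$M=\begin{pmatrix}I&t\widetilde B\\t\widetilde A&t^2\widetilde C\end{pmatrix}=\begin{pmatrix}I&0\\t\widetilde A&I\end{pmatrix}\begin{pmatrix}I&0\\0&t^2\widetilde S\end{pmatrix}\begin{pmatrix}I&t\widetilde B\\0&I\end{pmatrix}.$$
The first expression is formed in $O(n^2)$ work. The second shows that the condition number is at most $(1+t)^4/(t^2\nu)\le10^3\chi^3/\zeta$.

The outer factors equal $e^X$ and $e^Y$, where $X^2=Y^2=0$ and $\|X\|_F=\|Y\|_F=\sqrt2\,t$. By (5), $\operatorname{Polar}(M)$ is within $4\sqrt2\,t\le1/(4\chi)$ of $\operatorname{diag}(I,\operatorname{Polar}(\widetilde S))$. Let $O'$ be the $n\times n$ block of the routine's output in position $(3,4)$. Then
$$\|O'-\Psi\|_{\rm op}\le1-\frac3{4\chi}.$$

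**Contraction.** Set $C^+=C-\frac s2O'$. The singular values of $S-\frac s2\Psi$ are $|\psi(x)|$, where $x\in[0,s]$ runs over those of $S$ and
$$\psi(x)=x-\frac s2\cdot\frac x{\sqrt{x^2+\nu^2}}.$$
This function is convex on $[0,s]$ and at least $-s/2$. It satisfies $\psi(0)=0$ and $\psi(s)\le\frac s2\big(1+\frac1{4\chi}\big)$. Hence
$$\|C^+-AB\|_{\rm op}\le\frac s2\Big(1+\frac1{4\chi}\Big)+\frac s2\Big(1-\frac3{4\chi}\Big)=s\Big(1-\frac1{4\chi}\Big).$$
After at most $\lceil4\chi\ln(1/\zeta)\rceil$ rounds, the bound is at most $\zeta$. ∎
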